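# Consistency of Manifold Deflation with Computed Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold deflation builds an embedding one coordinate at a time, penalizing derivatives along vector fields estimated from the earlier coordinates. Ting and Jordan proved that the vector field estimate is consistent when sampling is uniform, the neighborhood radius $\epsilon$ shrinks sufficiently slowly, and the coordinate is assumed to converge to a function without critical points. We prove consistency for the coordinates that the algorithm itself computes, with no assumption on them. The result covers every step of deflated Laplacian Eigenmaps with normalized rows, on any compact connected $m$-manifold with a smooth positive sampling density. It requires only $\epsilon\to0$ and $n\epsilon^m/\log n\to\infty$. Up to the choice of eigenfunctions, the coordinates converge to those of a continuum deflation problem, and the estimated vector fields converge locally uniformly on an open set of full measure. For $m\ge2$, this condition on $n\epsilon^m$ is necessary for uniform consistency when a true coordinate is supplied.

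## 1 Introduction

Spectral methods such as Laplacian Eigenmaps [2] represent high-dimensional data by a few eigenvectors of a neighborhood graph. Several of these eigenvectors may describe the same direction on the underlying manifold [3]. Manifold deflation, due to Ting and Jordan [1], addresses this by estimating the vector field of each new coordinate and penalizing later coordinates for varying along it.

The main theorem of [1] concerns one step of this loop. It gives uniform consistency of the vector field estimate in the interior, for a given coordinate without critical points. A corollary allows estimated coordinates that are assumed to converge. Whether the output of the algorithm converges is left open, as is the admissible neighborhood size.

In this paper we answer both questions. Theorem 1 gives a rate and the exact condition on the radius for a given coordinate. Our main result, Theorem 2, shows that the same condition suffices when all coordinates and vector fields are computed recursively from one sample on one graph.

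The proof has two main components. A unique continuation argument shows that every limiting coordinate has a null critical set, although it solves an equation with discontinuous coefficients. A regularity argument then carries convergence from the scale of the manifold down to a single neighborhood, for an operator that depends nonlinearly on all earlier eigenvectors.

### 1.1 Related work

Gradient estimation by local regression on manifolds is studied in [4], and the upper bound in Theorem 1 is a calculation of that standard kind. Local covariances also underlie the vector calculus of [5]. Kohli et al. [6] estimate tangent spaces from gradients of ordinary Laplacian eigenvectors.

The first deflation coordinate is a graph Laplacian eigenvector, and much is known about it. Convergence in $L^2$ holds near the connectivity scale [7, 8], and finer results include minimax rates [9] and first-order expansions [10]. The closest result to ours is that of Calder, García Trillos and Lewicka [11, Theorem 2.6]. They prove approximate $C^{0,1}$ convergence on closed manifolds for $\epsilon\gg(\log n/n)^{1/(m+4)}$, which yields the case $k=1$ of Theorem 2 in that range. Armstrong and Venkatraman [12] prove large-scale regularity and spectral rates for Euclidean Poisson clouds at much smaller degrees. None of these results covers the deflated operators, and we know of no earlier convergence theorem for any deflation coordinate after the first.

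Our variational argument follows the pattern of [7, 8]. Improving affine approximations from scale to scale is Campanato's method, as used in homogenization by Avellaneda and Lin [13]. The idea of measuring errors in negative Sobolev norms comes from quantitative homogenization [14].

## 2 Preliminaries

Let $\mathcal M\subset\mathbb R^d$ be a smooth, compact, connected $m$-manifold whose boundary is smooth or empty. Write $\pi_p$ for the orthogonal projection onto $T_p\mathcal M$. The points $X_1,X_2,\dots$ are independent with law $P$, which has a smooth positive density $\rho$. The empirical law of the first $n$ points is $P_n$. For a radius $\epsilon=\epsilon_n\to0$, put

$$N=n\epsilon^m,\qquad \delta=\sqrt{\log n/N},\qquad \mathcal A_p=\{l\le n:|X_l-p|\le\epsilon\},\qquad \mathcal A_i=\mathcal A_{X_i}.$$

Let $\operatorname{Cov}_p$ and $\operatorname{Var}_p$ be the empirical covariance and variance over $\mathcal A_p$. The Tangent Derivation Estimator of [1] and its target are

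$$\hat D_\phi f(p)=\frac{\operatorname{Cov}_p(\phi,f)}{\operatorname{Var}_p(\phi)},\qquad D_\phi f(p)=\frac{\langle\nabla\phi(p),\nabla f(p)\rangle}{|\nabla\phi(p)|^2}.\tag{1}$$

We set the estimator to zero when it is undefined.

Give $\mathbb R^{\mathcal A_i}$ the inner product $(\sigma N)^{-1}\sum_l u_lv_l$, where $\sigma=\int_{\{z\in\mathbb R^m:|z|\le1\}}z_1^2\,dz$. For a function $g$ on the sample and $U\subset\mathcal M$, define

$$\nabla_ig=\Big(\frac{g(X_l)-g(X_i)}{\epsilon}\Big)_{l\in\mathcal A_i},\qquad \|g\|_U^2=\frac1n\sum_{X_i\in U}g(X_i)^2,\qquad \|\nabla g\|_U^2=\frac1n\sum_{X_i\in U}|\nabla_ig|^2.$$

We omit $U$ when $U=\mathcal M$.

### 2.1 Problems

Three problems arise in applying the theorem of [1] to computed coordinates.

First, that theorem assumes $\inf|\nabla\phi|>0$. No limit of a Laplacian Eigenmaps coordinate satisfies this, because a Neumann eigenfunction has zero gradient at its maximum.

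Second, uniform convergence of a coordinate does not control (1) at a prescribed radius. On a flat domain, replacing $\phi(y)=y_1$ by $y_1+\epsilon\sin(y_2/\epsilon)$ changes the estimate by order one.

Third, the direction of $\nabla\phi$ is generally discontinuous at critical points, and this direction enters the equation for the next coordinate. Unique continuation can fail even for Hölder coefficients [15]. One must therefore rule out a later coordinate being constant on an open set, where its vector field would be undefined.

## 3 Estimators, Embeddings and their Limiting Operators

### 3.1 Manifold deflation

Fix a smooth bounded function $\lambda:[0,\infty)\to[0,\infty)$. For a vector $w$ in any Euclidean space, define the operator

$$\Pi(w)=\lambda(|w|^2)\,\frac{w\otimes w}{|w|^2},\qquad \Pi(0)=0.$$

Given $\hat\phi_1,\dots,\hat\phi_{k-1}$, let $w_{j,i}$ be $\nabla_i\hat\phi_j$ with its mean entry subtracted. The deflated form is

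$$\hat Q_k(f,g)=\frac1n\sum_i\langle\hat A_{k,i}\nabla_if,\nabla_ig\rangle,\qquad \hat A_{k,i}=I+\sum_{j<k}\Pi(w_{j,i}).\tag{2}$$

The next coordinate $\hat\phi_k$ is any minimizer of $\hat Q_k(f,f)$ subject to $P_nf=0$ and $P_nf^2=1$. Call the minimum $\hat\mu_k$.

This is the algorithm of [1] with a row normalization. Up to a scalar, (2) has matrix $2L+\sum_{j<k}\hat V_j^T\hat V_j$. Here $L$ is the unnormalized Laplacian of the $\epsilon$-graph, and row $i$ of $\hat V_j$ represents $f\mapsto\hat D_{\hat\phi_j}f(X_i)$, rescaled to length $\lambda(|w_{j,i}|^2)^{1/2}$.

A constant $\lambda$ gives the equal-length rows used for Fashion MNIST in [1]. If $\lambda(t)=c/t$ for $t\ge t_0$, the rows are the unnormalized ones, up to a common factor, wherever $|w_{j,i}|^2\ge t_0$. The floor $t_0>0$ is arbitrary.

The continuum counterpart of (2) is

$$Q_k(f,g)=\int_{\mathcal M}\langle A_k\nabla f,\nabla g\rangle\rho^2,\qquad A_k=I+\sum_{j<k}\Pi(\sqrt\rho\,\nabla\phi_j).$$

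We call $(\phi_k)$ a *deflation sequence* if each $\phi_k$ minimizes $Q_k(f,f)$ over $f\in H^1(\mathcal M)$ with $Pf=0$ and $Pf^2=1$. Since $A_k$ is bounded and $A_k\ge I$, minimizers exist and the minimum $\mu_k$ is positive. Set

$$\Omega_0=\operatorname{int}\mathcal M,\qquad \Omega_k=\{p\in\Omega_{k-1}:\nabla\phi_k(p)\ne0\}.$$

Lemma 7 shows that $\phi_k$ is smooth on $\Omega_{k-1}$, and that every $\Omega_k$ is open and has full measure.

### 3.2 Vector field and tangent space estimation

We begin with a given coordinate, the setting of [1, Theorem 1].

**Theorem 1 (Given coordinate).** *Let $K\subset\operatorname{int}\mathcal M$ be compact. Let $\phi$ be smooth near $K$, with $\nabla\phi\ne0$ on $K$, and let $\epsilon\to0$.*

*(a) If $n\epsilon^m/\log n\to\infty$, then almost surely, for all large $n$ and all $f\in C^3(\mathcal M)$,*

$$\sup_{p\in K}|\hat D_\phi f(p)-D_\phi f(p)|\le C\Big(\epsilon^2+\sqrt{\frac{\log n}{n\epsilon^m}}\Big)\|f\|_{C^3}.$$

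*(b) Suppose $m\ge2$, $K$ has nonempty interior, and $n\epsilon^m/\log n\not\to\infty$. Then for one of the ambient coordinate functions $f$, this supremum does not tend to zero in probability.*

The main theorem removes the assumptions on the coordinate.

**Theorem 2 (Computed coordinates).** *Let $\epsilon\to0$ and $n\epsilon^m/\log n\to\infty$. Almost surely, the following holds for every choice of the minimizers $\hat\phi_k$. For every subsequence of sample sizes, there are a further subsequence and a deflation sequence $(\phi_k)$ such that, for every $k\ge1$ and every compact subset $K$ of the open full-measure set $\Omega_k$,*

$$\hat\mu_k\to\mu_k,\qquad \|\hat\phi_k-\phi_k\|_K\to0,$$

*and*

$$\sup_{\|f\|_{C^3}\le1}\ \sup_{p\in K}\ \big|\hat D_{\hat\phi_k}f(p)-D_{\phi_k}f(p)\big|\to0.\tag{3}$$

The proof compares affine approximations of $\hat\phi_k$ over about $\log(1/\epsilon)$ scales. Sampling perturbs the operator by about $N^{-1/2}$ at each scale, which is too large to sum. The part of the error that is linear in this perturbation averages out. The remainder costs $1/N$ per scale, and $\log(1/\epsilon)/N\to0$ under our hypothesis.

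Subsequences are needed because eigenfunctions need not be unique. Applying (3) to the ambient coordinate functions gives the following consequence.

**Corollary 3.** *In the setting of Theorem 2, suppose that $\phi_1,\dots,\phi_k$ are unique up to sign. After a choice of signs, the conclusions for these coordinates hold along the whole sequence. For $j\le k$,*

$$\frac{\operatorname{Cov}_p(\hat\phi_j,X)}{\operatorname{Var}_p(\hat\phi_j)}\to\frac{\nabla\phi_j(p)}{|\nabla\phi_j(p)|^2}\quad\text{in }\mathbb R^d,$$

*locally uniformly on $\Omega_k$. If $k=m$, the span of these estimates converges to $T_p\mathcal M$ at each $p\in\Omega_m$ where the limiting gradients are independent.*

### 3.3 Example: the sphere

Take the uniform law on $S^2$ and a constant $\lambda>0$. For some polar axis, $\phi_1\propto\cos\vartheta$, where $\vartheta$ is colatitude. With $\xi$ denoting longitude,

$$Q_2(f,f)\propto\int_{S^2}\Big((1+\lambda)f_\vartheta^2+\frac{f_\xi^2}{\sin^2\vartheta}\Big).$$

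Put $a=(1+\lambda)^{-1/2}$ and separate variables. At longitudinal frequency $q\ge1$, the radial problem has the positive eigenfunction $\sin^{qa}\vartheta$, which is therefore its ground state. Its eigenvalue is $q^2+q\sqrt{1+\lambda}$. At frequency zero, the least positive eigenvalue is $2(1+\lambda)$. The minimum occurs at $q=1$, so

$$\phi_2\propto(\sin\vartheta)^{1/\sqrt{1+\lambda}}\cos(\xi-\xi_0).$$

For large $\lambda$, this is nearly a function of longitude alone. This agrees with the polar coordinates observed experimentally on each hemisphere in [1].

Here $\Omega_2$ is the sphere with four points removed. The gradient of $\phi_2$ is unbounded at the poles, so singular limits occur even in this simple case.

## 4 Conclusions

The vector fields computed by manifold deflation are consistent at every step, under the condition on the radius that is already required for a known coordinate.

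The result concerns noiseless samples, $\epsilon$-graphs and a fixed bounded penalty weight. It does not cover hard constraints or unnormalized rows without a floor, and it does not assert that the limiting gradients are independent. The rate and the necessity statement are proved only for a given coordinate.

## A Proofs

Except in the proof of Theorem 1(b), we assume $\delta\to0$ and take $n$ large. Constants may depend on $\mathcal M,\rho,\lambda,k$, and on the compact set and limiting coordinates under discussion. They do not depend on $n$ or on the center and radius of a neighborhood.

### A.1 Sampling estimates

We use four standard inequalities.

* **Maximal inequality** [16, Theorem 2.14.1]. A VC-subgraph class with envelope $H$ satisfies $\mathbb E\sup_h|(P_n-P)h|^2\le C\,PH^2/n$, where $C$ depends only on the VC index.
* **Talagrand's inequality** [17]. For a class bounded by $b$ with variances at most $v$, the variable $S=n\sup_h|(P_n-P)h|$ is at most $2\mathbb ES+C(\sqrt{nvt}+bt)$ with probability at least $1-e^{-t}$.
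* **Bernstein's inequality in Hilbert space** [18]. If the $Y_i$ are independent, $\|Y_i\|\le b$ and $\sum\mathbb E\|Y_i\|^2\le v$, then $\|\sum(Y_i-\mathbb EY_i)\|\le C(\sqrt{vt}+bt)$ with probability at least $1-2e^{-t}$.
* **Decoupling** [19]. For a Banach-valued kernel $h$ and an independent copy $(X_l')$ of the sample, $\Pr(\|\sum_{i\ne l}h(X_i,X_l)\|>t)\le C\Pr(C\|\sum_{i\ne l}h(X_i,X'_l)\|>t)$.

Choose a deterministic maximal $\epsilon/10$-separated net $\{y_\alpha\}\subset\mathcal M$, and let $B_\alpha=\{y\in\mathcal M:|y-y_\alpha|\le\epsilon/5\}$. These sets have bounded overlap. Take a partition of unity $\chi_\alpha$ supported in $B_\alpha$, with Lipschitz constants at most $C/\epsilon$.

Let $\mathcal H_\alpha$ consist of two kinds of functions. The first are $1_B(y)\,q((y-y_\alpha)/\epsilon)\,\chi_\beta(y)$, where $q$ is a monomial of degree at most three and $B$ is a closed Euclidean ball inside the open $2\epsilon$-ball about $y_\alpha$. The second are the components of

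$$h_{\alpha\beta}(x)=\chi_\alpha(x)\,\epsilon^{-m}\int_{|y-x|\le\epsilon}\frac{y-x}{\epsilon}\,(\chi_\beta(y)-\chi_\beta(x))\,dP(y).$$

For each $\alpha$, only boundedly many $\beta$ contribute. Define the local discrepancies

$$\zeta_\alpha=\epsilon^{-m}\sup_{h\in\mathcal H_\alpha}|(P_n-P)h|,\qquad \zeta(y)=\max_{\alpha:\,y\in B_\alpha}\zeta_\alpha .$$

For a net point $x$ and a small radius $r\le\operatorname{dist}(x,\partial\mathcal M)/5$, let $D_r$ be the component of $\{y\in\mathcal M:|\pi_x(y-x)|<r\}$ containing $x$. The chart $z(y)=\pi_x(y-x)/r$ maps $D_r$ onto the unit ball $\mathbb B$ of $T_x\mathcal M$. Write $z_i=z(X_i)$, and let $\operatorname{av}$ denote $(nr^m)^{-1}\sum_{X_i\in D_{2r}}$. Fix an integer $s>m/2+2$, and let $H^{-s}$ be the dual of $H_0^s(\mathbb B)$.

Finally, define $J_i:\mathbb R^d\to\mathbb R^{\mathcal A_i}$ by $J_ia=(a\cdot(X_l-X_i)/\epsilon)_l$, and put $S_i=J_i^*J_i$.

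**Lemma 4 (Sampling).** *Almost surely, for all large $n$, we have $\max_\alpha\zeta_\alpha\le C\delta$. Moreover, for all $x,r$ as above with $r\ge\epsilon$ a power of two,*

$$\operatorname{av}\zeta(X_i)^2\le C\big(N^{-1}+\delta^2(\epsilon/r)^m\big),\tag{4}$$

*and for all $\varphi\in C_c^\infty(\mathbb B)$ with $\int\varphi=0$,*

$$|\operatorname{av}\varphi(z_i)|+|\operatorname{av}\varphi(z_i)S_i|\le C\big(r+\sqrt{\epsilon/r}\big)\|\varphi\|_{H^s}.\tag{5}$$

*Proof.* Each $\mathcal H_\alpha$ is a bounded union of VC-subgraph classes of bounded index. Its envelope is bounded and supported in a $2\epsilon$-ball. Hence $\mathbb E\zeta_\alpha^2\le C/N$.

For a set $I$ of indices,

$$\Big(\sum_{\alpha\in I}\zeta_\alpha^2\Big)^{1/2}=\epsilon^{-m}\sup\Big|(P_n-P)\sum_{\alpha\in I}c_\alpha h_\alpha\Big|,$$

where the supremum is over $\sum c_\alpha^2\le1$ and $h_\alpha\in\mathcal H_\alpha$. By bounded overlap, these sums are bounded by $C$ and have second moment at most $C\epsilon^m$. Talagrand's inequality gives

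$$\sum_{\alpha\in I}\zeta_\alpha^2\le C(|I|+\log n)/N$$

outside probability $n^{-10}$. Singletons give the first claim, and hence $P_n(B_\alpha)\asymp\epsilon^m$. Taking $I=\{\alpha:|y_\alpha-x|\le4r\}$ gives (4).

For (5), let $Y(y)\in H^{-s}$ be evaluation at $z(y)$ when $y\in D_r$, and zero otherwise. Sobolev embedding gives $\|Y\|\le C1_{D_r}$. By Bernstein's inequality, $\sum_iY(X_i)$ is within $C\sqrt{nr^m\log n}$ of its mean outside probability $2n^{-10}$.

Next, $\sum_iY(X_i)S_i=n^{-1}\sum_{i\ne l}Y(X_i)\kappa(X_i,X_l)$, where

$$\kappa(y,y')=\sigma^{-1}\epsilon^{-m-2}\,1\{|y'-y|\le\epsilon\}\,(y'-y)^{\otimes2}.$$

Center this sum and decouple it. Outside probability $Cn^{-9}$, every $\epsilon$-ball contains at most $CN$ of the points $X'_l$. Conditionally on such points, the terms $Y(X_i)\,n^{-1}\sum_{l\ne i}\kappa(X_i,X_l')$ are independent and bounded by $C1_{D_r}(X_i)$. The sum of their conditional means is

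$$\frac{n-1}{n}\sum_l\int Y(y)\kappa(y,X_l')\,dP(y).$$

Its terms are independent and bounded by $C1_{D_{3r}}(X'_l)$. Two applications of Bernstein's inequality again give a deviation of at most $C\sqrt{nr^m\log n}$.

After division by $nr^m$, both deviations are at most $C\delta(\epsilon/r)^{m/2}$. The two normalized means, applied to $\varphi$, are $\rho(x)\int\varphi$ and $\rho(x)^2\pi_x\int\varphi$, up to $O(r\|\varphi\|_\infty)$. This proves (5). There are $O(n\log n)$ pairs $(x,r)$, so a union bound and Borel–Cantelli finish the proof. ∎

We work from now on with an outcome for which Lemma 4 holds and $P_n\to P$ weakly. Apart from Theorem 1(b), all remaining arguments are deterministic.

Let $\operatorname{dist}(p,\partial\mathcal M)>2\epsilon$. In the coordinate $u=\pi_p(y-p)/\epsilon$, the $\epsilon$-neighborhood of $p$ differs from the unit ball by volume $O(\epsilon^2)$. The volume form is $\epsilon^m(1+O(\epsilon^2))\,du$, and $(y-p)/\epsilon=u+O(\epsilon)$. Thus, for monomials $q$ of degree at most three,

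$$\epsilon^{-m}\int_{|y-p|\le\epsilon}q(u)\,dP_n=\int_{|u|\le1}q(u)\big(\rho(p)+\epsilon\nabla\rho(p)\cdot u\big)\,du+O(\epsilon^2+\zeta(p)).\tag{6}$$

The same holds for $P$ without the term $\zeta(p)$. In particular, at such sample points,

$$S_i=\rho(X_i)\pi_{X_i}+O(\epsilon+\zeta(X_i)),\qquad J_i^*\mathbf 1=O(\epsilon+\zeta(X_i)).\tag{7}$$

### A.2 Proof of Theorem 1

(a) In the coordinate $u$,

$$\frac{f(y)-f(p)}{\epsilon}=\nabla f(p)\cdot u+\epsilon q_f(u)+O(\epsilon^2\|f\|_{C^3}),$$

where $q_f$ is a quadratic form. The same expansion holds for $\phi$. By (6), averages over $\mathcal A_p$ of monomials of degree one or three are $O(\epsilon+\delta)$. The average of $u\otimes u$ is $I/(m+2)+O(\epsilon^2+\delta)$. Therefore

$$\epsilon^{-2}\operatorname{Cov}_p(\phi,f)=\frac{\langle\nabla\phi(p),\nabla f(p)\rangle}{m+2}+O\big((\epsilon^2+\delta)\|f\|_{C^3}\big).\tag{8}$$

Divide by the same formula with $f=\phi$.

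(b) Pass to a subsequence on which $N\le C\log n$, and on which $N$ is either bounded or tends to infinity. Choose $\lfloor\sqrt n\rfloor$ disjoint $\epsilon$-neighborhoods inside $K$. Replace the sample by a Poisson process of intensity $nP$.

Call a neighborhood *bad* if the error at its center is at least $c$ for some ambient coordinate function. We claim that, for a small fixed $c>0$, each neighborhood is bad with probability at least $n^{-1/4}$. If $N$ is bounded, it is empty, and hence bad, with probability bounded below.

Suppose $N\to\infty$. Align $u_1$ with $\nabla\phi(p)$, where $p$ is the center, and multiply the intensity in the neighborhood by $1+\gamma u_1u_2$ for a small fixed $\gamma>0$. The ambient affine function $f=\epsilon u_2$ has $D_\phi f(p)=0$. Under the tilted law, the law of large numbers gives

$$\hat D_\phi f(p)=c_m\gamma/|\nabla\phi(p)|+o_{\Pr}(1)$$

uniformly in $p$, with $c_m>0$. The neighborhood is therefore bad with tilted probability at least $1/2$.

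The relative entropy of the tilt is at most $C\gamma^2N$. The entropy inequality $\widetilde\Pr(B)\log(1/\Pr(B))\le\mathrm{KL}+\log2$ then gives an untilted probability of at least $\frac14e^{-2C\gamma^2N}$. For small $\gamma$, this proves the claim.

By independence, the probability that no neighborhood is bad is at most $e^{-cn^{1/4}}$. Conditioning on exactly $n$ points multiplies this bound by at most $C\sqrt n$. So some neighborhood is bad with probability tending to one, and at least one of the $d$ coordinate functions fails to be estimated consistently. ∎

### A.3 Discrete and continuous gradients

For a function $g$ on the sample, let $c_\alpha$ be its sample mean in $B_\alpha$, and set $\Lambda g=\sum_\alpha c_\alpha\chi_\alpha$. Write $U^t$ for the set of points of $\mathcal M$ within distance $t$ of $U$.

**Lemma 5 (Interpolation).** *For all $g$ and measurable $U\subset\mathcal M$,*

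$$\|\Lambda g\|_{L^2(U)}\le C\|g\|_{U^\epsilon},\qquad \|\nabla\Lambda g\|_{L^2(U)}+\epsilon^{-1}\|g-\Lambda g\|_U\le C\|\nabla g\|_{U^\epsilon},$$

$$\|g\|_U\le C\|\Lambda g\|_{L^2(U^\epsilon)}+C\epsilon\|\nabla g\|_{U^\epsilon}.$$

*Proof.* The first bound follows from Jensen's inequality. Put $e_\alpha^2=N^{-1}\sum_{X_i\in B_\alpha}|\nabla_ig|^2$. If $B_\beta$ meets $B_\alpha$, all sample points in their union are adjacent. Jensen's inequality then gives

$$N^{-1}\sum_{X_i\in B_\alpha}(g(X_i)-c_\beta)^2\le C\epsilon^2e_\alpha^2,\qquad |c_\alpha-c_\beta|\le C\epsilon e_\alpha.\tag{9}$$

On $B_\alpha$ we have $\Lambda g-c_\alpha=\sum_\beta(c_\beta-c_\alpha)\chi_\beta$. Hence $|\Lambda g-c_\alpha|+\epsilon|\nabla\Lambda g|\le C\epsilon e_\alpha$ there. The remaining bounds follow by summing over the $B_\alpha$ that meet $U$, using $P_n(B_\alpha)\asymp\operatorname{vol}(B_\alpha)\asymp\epsilon^m$. ∎

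**Lemma 6 (Weak gradients).** *Let $F:\mathcal M\to\mathbb R^d$ be $C^2$. Suppose $F$ or $g$ vanishes outside $U$, and that $U'=U^{10\epsilon}$ does not meet $\partial\mathcal M$. Then*

$$\begin{aligned}\Big|\frac1n\sum_i\langle J_iF(X_i),\nabla_ig\rangle-\int\langle F,\nabla\Lambda g\rangle\rho^2\Big|\le{}& C\big(\|F\|_\infty\|\zeta\|_{U'}+\epsilon\|F\|_{C^1}\|1\|_{U'}\big)\|\nabla g\|_{U'}\\&+C\epsilon\|F\|_{C^2}\|1\|_{U'}\|g\|_{U'}.\end{aligned}$$

*Proof.* The normal part of $F$ contributes $O(\epsilon\|F\|_\infty)$ to $J_iF(X_i)$, so we may assume that $F$ is tangent. For a measure $\nu$, symmetrization gives

$$I_\nu(g):=\frac1{\sigma\epsilon^{m+2}}\iint_{|y-x|\le\epsilon}F(x)\cdot(y-x)\,(g(y)-g(x))\,d\nu\,d\nu=-\int g\,b_\nu\,d\nu,$$

where

$$b_\nu(x)=\frac1{\sigma\epsilon^{m+2}}\int_{|y-x|\le\epsilon}(F(x)+F(y))\cdot(y-x)\,d\nu(y).$$

The sum in the lemma is $I_{P_n}(g)$. We make three replacements.

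First, (6) gives $|b_{P_n}|\le C(\|F\|_\infty\zeta/\epsilon+\|F\|_{C^1})$. By Lemma 5, $I_{P_n}(g-\Lambda g)$ is within the stated error.

Second, we compare $I_{P_n}(\Lambda g)$ with $I_P(\Lambda g)$. Insert $\sum_\alpha\chi_\alpha(x)=1$. In the term indexed by $\alpha$, write

$$\Lambda g(y)-\Lambda g(x)=\sum_\beta(c_\beta-c_\alpha)(\chi_\beta(y)-\chi_\beta(x)).$$

Chaining (9) along a short path shows that the relevant coefficients are at most $C\epsilon\bar e_\alpha$, where $\bar e_\alpha=\max\{e_\gamma:|y_\gamma-y_\alpha|\le3\epsilon\}$. Replacing $F(x)$ by $F(y_\alpha)$ costs $C\epsilon^{m+1}\|F\|_{C^1}\bar e_\alpha$ under either measure.

Now replace $P_n$ by $P$ in the inner integral, and then in the outer one. The two kinds of functions in $\mathcal H_\alpha$ show that each replacement costs $C\epsilon^m\|F\|_\infty\zeta_\alpha\bar e_\alpha$. Sum over $\alpha$ and apply Cauchy–Schwarz.

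Third, Taylor expansion and (6) for $P$ give

$$b_P=2F\cdot\nabla\rho+\rho\operatorname{div}F+O(\epsilon\|F\|_{C^2}).$$

Thus $I_P(\Lambda g)=-\int\Lambda g\,\operatorname{div}(\rho^2F)$ within the stated error. Integration by parts finishes the proof. ∎

We also need a stability property of $\Pi$. Let $J$ be a linear map of bounded norm between Euclidean spaces, and let $\varrho$ and $|a|$ lie in a fixed compact subset of $(0,\infty)$. Then

$$J^*J=\varrho I+O(\omega),\quad w=Ja+O(\omega)\quad\Longrightarrow\quad \Pi(w)J=J\,\Pi(\sqrt\varrho\,a)+O(\omega).\tag{10}$$

For small $\omega$, polar decomposition gives $J=\sqrt\varrho J_0+O(\omega)$ with $J_0$ an isometry. Now use $\Pi(J_0b)J_0=J_0\Pi(b)$ and the Lipschitz continuity of $\Pi$ on annuli, whose constant does not depend on the dimension. For $\omega$ bounded below, (10) follows from the boundedness of $\Pi$.

### A.4 Critical sets of the limiting coordinates

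**Lemma 7.** *For every deflation sequence and every $k$, the function $\phi_k$ is smooth on $\Omega_{k-1}$, and $\Omega_k$ is open and has full measure.*

*Proof.* We construct by induction *connected* open sets $O_k$, with $\Omega_{k-1}\subset O_k\subset\Omega_0$, on which $A_k$ agrees almost everywhere with a smooth field. We show at the same time that $\Omega_{k-1}$ has full measure. Start with $O_1=\Omega_0$.

Given $O_k$, the function $u=\phi_k$ solves

$$-\operatorname{div}(\rho^2A_k\nabla u)=\mu_k\rho u,\qquad\mu_k>0.$$

It is therefore smooth on $O_k$, and it is not identically zero there. Aronszajn's theorem [20] states that a nonzero solution of a linear second-order elliptic equation with smooth coefficients on a connected open set has no zero of infinite order. Let

$$\Sigma=\{p\in O_k:\nabla u(p)=0\},\qquad\Sigma_0=\Sigma\cap\{u=0\}.$$

We treat $\Sigma_0$ by a classical argument (see [21]). At a zero of order $q\ge2$, the leading Taylor polynomial is annihilated by the frozen principal part of the equation. By ellipticity, it is not a multiple of a power of one linear form. Hence two derivatives of $u$ of order $q-1$ have independent differentials at that point. Both vanish at every zero of order $q$.

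It follows that $\Sigma_0$ is covered by countably many submanifolds of codimension two, and is empty if $m=1$. A closed set of zero $(m-1)$-dimensional measure does not disconnect a manifold. Thus $O'=O_k\setminus\Sigma_0$ is connected.

Let $O_{k+1}$ be the set of points of $O'$ near which $\Pi(\sqrt\rho\nabla u)$ agrees almost everywhere with a smooth field. This set is open and contains $O'\setminus\Sigma$, and so it contains $\Omega_k$.

Consider $p\in\Sigma\cap O'$. Since $u(p)\ne0$, the equation forces the Hessian at $p$ to be nonzero. Choose coordinates with $\partial_1^2u(p)\ne0$, and put $t=\partial_1u$. Then $(t,x_2,\dots,x_m)$ are coordinates on a box $\Gamma\subset O'$ about $p$, and $\Sigma\cap\Gamma\subset\{t=0\}$. This shows that $\Sigma$ is null, so $\Omega_k$ is open and has full measure.

We claim that $O_{k+1}\cap\Gamma$ is connected. There are two cases.

* Some point of $\{t=0\}\cap\Gamma$ is not critical. It belongs to $O_{k+1}$ and joins the two halves of $\Gamma\setminus\{t=0\}$, which proves the claim.
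* Every point of $\{t=0\}\cap\Gamma$ is critical. Then $\nabla u=tY$ for a smooth field $Y$. Since $\langle\nabla u,\partial_1\rangle=t$, we have $\langle Y,\partial_1\rangle=1$, so $Y$ never vanishes. The field $\lambda(\rho|\nabla u|^2)\,Y\otimes Y/|Y|^2$ is a smooth version of $\Pi(\sqrt\rho\nabla u)$. Hence $\Gamma\subset O_{k+1}$.

So $O_{k+1}$ is dense in $O'$, and every point of $O'$ has a neighborhood that meets $O_{k+1}$ in a connected set. If $O_{k+1}$ were a disjoint union of two nonempty open sets, their closures in $O'$ would be disjoint and would cover $O'$. This is impossible, so $O_{k+1}$ is connected. ∎

### A.5 Convergence in energy

**Lemma 8.** *For every subsequence, there are a further subsequence and a deflation sequence such that, for every $k$, we have $\hat\mu_k\to\mu_k$ and*

$$\|\hat\phi_k-\phi_k\|_K+\|\nabla(\hat\phi_k-\phi_k)\|_K\to0\quad\text{for all compact }K\subset\Omega_{k-1}.\tag{11}$$

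*Proof.* Write $g_n\rightharpoonup g$ if $\|g_n\|+\|\nabla g_n\|$ is bounded and $\Lambda g_n\to g$ weakly in $H^1$. By Lemma 5, every bounded sequence has a subsequence converging in this sense. For smooth $\psi$, the restrictions of $\psi$ to the sample converge to $\psi$. Lemma 5 and Rellich's theorem give

$$\limsup\|g_n-\psi\|\le C\|g-\psi\|_{L^2}.\tag{12}$$

Approximating $g$ by smooth functions shows that $P_ng_n\to Pg$ and $P_ng_n^2\to Pg^2$.

Assume the conclusions hold for all $j<k$. We claim that

$$\hat Q_k(\psi,g_n)\to Q_k(\psi,g)\quad\text{whenever }\psi\in C^\infty(\mathcal M)\text{ and }g_n\rightharpoonup g.\tag{13}$$

Take $\chi\in C_c^\infty(\Omega_{k-1})$ with $0\le\chi\le1$. On its support, (7) and (10) give

$$\hat A_{k,i}\nabla_i\psi=J_i(A_k\nabla\psi)(X_i)+O\Big(\epsilon+\delta+\sum_{j<k}|\nabla_i(\hat\phi_j-\phi_j)|\Big).$$

The error tends to zero in mean square by the induction hypothesis. Apply Lemma 6 with $F=\chi A_k\nabla\psi$. It shows that the sum defining $\hat Q_k(\psi,g_n)$, weighted by $\chi(X_i)$, converges to $\int\chi\langle A_k\nabla\psi,\nabla g\rangle\rho^2$.

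By Cauchy–Schwarz, the discrete and continuous parts weighted by $1-\chi$ are at most $C\|1-\chi\|_{L^2}+o(1)$. Lemma 7 lets us make this arbitrarily small. This proves (13).

Testing with smooth functions, centered and normalized, now gives $\limsup\hat\mu_k\le\mu_k$. Since $\hat A_{k,i}\ge I$, along a subsequence $\hat\phi_k\rightharpoonup\phi_k$, where $P\phi_k=0$ and $P\phi_k^2=1$. We may also assume that $\hat\mu_k\to\mu\le\mu_k$. For smooth $\psi$, expanding $\hat Q_k(\hat\phi_k-\psi,\hat\phi_k-\psi)$ and using (13) yields

$$0\le\limsup\|\nabla(\hat\phi_k-\psi)\|^2\le\mu-Q_k(\phi_k,\phi_k)+Q_k(\phi_k-\psi,\phi_k-\psi).\tag{14}$$

Letting $\psi\to\phi_k$ in $H^1$ gives $Q_k(\phi_k,\phi_k)\le\mu\le\mu_k$. Hence $\phi_k$ is a minimizer and $\mu=\mu_k$.

Finally, choose $\chi$ equal to one near $K$. Take $\psi=\chi\phi_k+(1-\chi)\psi'$, where $\psi'$ is smooth and tends to $\phi_k$ in $H^1$. Then (12) and (14) give (11). A diagonal subsequence handles all $k$. ∎

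### A.6 Improvement of affine approximations

Fix the subsequence of Lemma 8, an index $k$, and a compact set $K\subset\Omega_k$. Choose $c_0>0$ with $2c_0\le|\nabla\phi_j|\le1/(2c_0)$ near $K$ for all $j\le k$. Let $x$ be a net point within $\epsilon$ of $K$.

An *affine function* is $\ell(y)=c+a\cdot(y-x)$ with $a\in T_x\mathcal M$. We write $|\ell|=|c|+|a|$. Note that $\nabla_i\ell=J_ia$ exactly.

At radius $r$, define $V_g$ on $\mathbb B$ by $V_g(z(y))=\Lambda g(y)/r$. We measure $g$ in a strong norm and a weak norm:

$$E(g)=r^{-m/2}\big(\|\nabla g\|_{D_{2r}}+r^{-1}\|g\|_{D_{2r}}\big),\qquad W(g)=\|V_g\|_{H^{-s}}.$$

Lemma 5 gives $W(g)\le C\|V_g\|_{H^1}\le CE(g)$.

Suppose we are given affine functions $\ell_j$, for $j<k$, whose slopes satisfy $c_0\le|a_j|\le1/c_0$. Put $v_j=\hat\phi_j-\ell_j$ and

$$\tau=r+\big(\operatorname{av}\zeta(X_i)^2\big)^{1/2}+\sum_{j<k}E(v_j),\qquad \tau'=r+\sqrt{\epsilon/r}+\tau^2+\sum_{j<k}W(v_j).$$

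**Lemma 9 (One scale).** *There are constants $C_0,\eta_0>0$ and a power of two $\theta\le1/8$ with the following property. Let $r\in[\epsilon/\eta_0,\eta_0]$ be a power of two. For an affine function $\ell$, put*

$$v=\hat\phi_k-\ell,\qquad E=E(v),\qquad W=W(v),\qquad R=(\tau+\epsilon/r)E+|\ell|\min(\tau,\tau').$$

*Then there is an affine function $\ell'$ such that the norms $E',W'$ of $\hat\phi_k-\ell'$ at radius $\theta r$ satisfy*

$$|\ell'-\ell|\le C_0(W+R),\qquad W'\le\tfrac14W+C_0R,\qquad E'\le\tfrac14E+C_0(W+R+|\ell|\tau).$$

*The same constants can be used for every earlier coordinate.*

*Proof.* Restrict $J_i$ to $T_x\mathcal M$. Let $a$ be the slope of $\ell$, and put

$$\rho_0=\rho(x),\qquad \bar A=I+\sum_{j<k}\Pi(\sqrt{\rho_0}\,a_j),\qquad \omega_i=r+\zeta(X_i)+\sum_{j<k}|\nabla_iv_j|.$$

Then $\operatorname{av}\omega_i^2\le C\tau^2$.

For $X_i\in D_{2r}$, (7) gives $J_i^*J_i=\rho_0I+O(\omega_i)$. It also shows that both $J_i^*\mathbf 1$ and the mean entry of $\nabla_i\hat\phi_j=J_ia_j+\nabla_iv_j$ are $O(\omega_i)$. Consequently,

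$$w_{j,i}=J_ia_j+h_{j,i},\qquad h_{j,i}=O(\omega_i),\qquad J_i^*h_{j,i}=J_i^*\nabla_iv_j+O(\omega_i^2).\tag{15}$$

By (10),

$$\hat A_{k,i}J_i=J_i\bar A+O(\omega_i).\tag{16}$$

Let $\Phi\in C_c^2(\mathbb B;T_x\mathcal M)$ have bounded $C^2$ norm. Lemma 6 with $F=\Phi\circ z$, followed by a change of variables, gives for every $g$

$$\operatorname{av}\langle J_i\Phi(z_i),\nabla_ig\rangle=\rho_0^2\int_{\mathbb B}\Phi\cdot\nabla V_g+O\big((\tau+\epsilon/r)E(g)\big).\tag{17}$$

*Step 1: arbitrary test functions.* Let $g$ vanish outside $D_r$. Apply (16), and then Lemma 6 with the constant field $F=\bar Aa$. Integration by parts bounds the resulting integral:

$$\Big|\int\langle\bar Aa,\nabla\Lambda g\rangle\rho^2\Big|\le C|a|\,\|\Lambda g\|_{L^1}\le C|a|\,r^{m+1}E(g).$$

Hence

$$r^{-m}|\hat Q_k(\ell,g)|\le C|\ell|\,\tau E(g).\tag{18}$$

The eigenvector equation $\hat Q_k(\hat\phi_k,g)=\hat\mu_kP_n(\hat\phi_kg)$ holds for all $g$, because both sides vanish on constants. Since $\hat\mu_k$ is bounded,

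$$r^{-m}|\hat Q_k(v,g)|\le r^{-m}|\hat Q_k(\ell,g)|+Cr(|\ell|+E)E(g).\tag{19}$$

*Step 2: smooth test functions.* Let $\varphi\in C_c^\infty(\mathbb B)$ with $\|\varphi\|_{H^{s+2}}\le1$, and let $g=r\,\varphi\circ z$, extended by zero. Then $E(g)\le C$ and

$$\nabla_ig=J_i\nabla\varphi(z_i)+O(\epsilon/r).\tag{20}$$

For these test functions we also have

$$r^{-m}|\hat Q_k(\ell,g)|\le C|\ell|\,\tau'.\tag{21}$$

To prove this, note that $J^*\Pi(w)J=\lambda(|w|^2)(J^*w)^{\otimes2}/|w|^2$. For $w=Ja_j+h$,

$$J^*w=J^*Ja_j+J^*h,\qquad |w|^2=a_j\cdot J^*Ja_j+2a_j\cdot J^*h+|h|^2.$$

Expand about $(J^*J,J^*h,|h|^2)=(\rho_0I,0,0)$ and use (15). This gives

$$J_i^*\hat A_{k,i}J_i=M+\mathcal L_0(S_i)+\sum_{j<k}\mathcal L_j(J_i^*\nabla_iv_j)+O(\omega_i^2),\tag{22}$$

where the matrix $M$ and the linear maps $\mathcal L_j$ are bounded and do not depend on $i$. Taylor's theorem proves (22) for small $\omega_i$. For the remaining $i$ it is immediate, since every displayed term is $O(1+\omega_i)$.

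By (20),

$$r^{-m}\hat Q_k(\ell,g)=\operatorname{av}\langle J_i^*\hat A_{k,i}J_ia,\nabla\varphi(z_i)\rangle+O(|a|\epsilon/r).$$

Insert (22) and bound the terms separately.

* Since $\int\nabla\varphi=0$, the bound (5) shows that $M$ and $\mathcal L_0(S_i)$ contribute at most $C|a|(r+\sqrt{\epsilon/r})$.
* The term containing $v_j$ is $|a|$ times an expression of the form (17), with $\Phi$ a bounded constant matrix applied to $\nabla\varphi$. Since $|\int\Phi\cdot\nabla V_{v_j}|=|\int V_{v_j}\operatorname{div}\Phi|\le CW(v_j)$, it contributes at most $C|a|\big(W(v_j)+(\tau+\epsilon/r)\tau\big)$.
* The remainder contributes at most $C|a|\tau^2$.

Together these prove (21).

*Step 3: decay of the weak norm.* Write $V=V_v$. For the test function of Step 2, the symmetry of $\hat A_{k,i}$, together with (16), (17) and (20), gives

$$r^{-m}\hat Q_k(v,g)=\rho_0^2\int_{\mathbb B}\bar A\nabla\varphi\cdot\nabla V+O\big((\tau+\epsilon/r)E\big).$$

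Combining this with (18), (19) and (21), we obtain

$$\|\operatorname{div}\bar A\nabla V\|_{H^{-s-2}}\le CR.$$

Extend this distribution to one on $\mathbb R^m$ with comparable norm and support in a fixed ball. Convolve it with the fundamental solution of $\operatorname{div}\bar A\nabla$. This gains two derivatives locally, uniformly for $I\le\bar A\le CI$. We obtain a decomposition

$$V=h+V_0,\qquad \operatorname{div}\bar A\nabla h=0\ \text{ in }\mathbb B,\qquad \|V_0\|_{H^{-s}}\le CR.$$

The mean value property gives $\|h\|_{C^2(\mathbb B/2)}\le C\|h\|_{H^{-s}}\le C(W+R)$.

Let $h_1$ be the first-order Taylor polynomial of $h$ at zero, and set $\ell'=\ell+r\,h_1\circ z$. Then $|\ell'-\ell|\le C(W+R)$. Moreover, $V_{\ell'-\ell}=h_1+O((\epsilon/r)(W+R))$ uniformly.

The rescaled interpolant of $\hat\phi_k-\ell'$ at radius $\theta r$ is $\theta^{-1}(V-V_{\ell'-\ell})(\theta\,\cdot)$. Therefore

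$$W'\le C\theta(W+R)+C_\theta R+C_\theta(\epsilon/r)(W+R).$$

Choose $\theta$ small, and then $\eta_0$ small. This gives the bound on $W'$. Constants may now depend on $\theta$.

*Step 4: decay of the strong norm.* Let $0\le\chi\le1$ equal one on $D_{r/4}$, vanish outside $D_{r/2}$, and have Lipschitz constant at most $C/r$. Put $G=r^{-1-m/2}\|v\|_{D_{3r/4}}$.

The vector $\nabla_i(\chi v)-\chi(X_i)\nabla_iv$ has entries $v(X_l)(\chi(X_l)-\chi(X_i))/\epsilon$. Its squared norm therefore has average at most $CG^2$, and in particular $E(\chi v)\le CE$. Use $\hat A_{k,i}\ge I$, and apply (18) and (19) with $g=\chi v$:

$$r^{-m}\|\nabla v\|_{D_{r/4}}^2\le r^{-m}\hat Q_k(v,\chi v)+CGE\le C(G+rE+|\ell|\tau)E.$$

Young's inequality and the bound on $h_1$ now give

$$E'\le\tfrac18E+C(G+rE+|\ell|\tau+W+R).$$

By Lemma 5, $G\le C\|V\|_{L^2}+C(\epsilon/r)E$. The embedding $H^1(\mathbb B)\subset L^2(\mathbb B)$ is compact, and $L^2$ injects into $H^{-s}$. Ehrling's lemma thus gives $\|V\|_{L^2}\le\gamma E+C_\gamma W$ for every $\gamma>0$. Choosing $\gamma$ and $\eta_0$ small proves the bound on $E'$. ∎

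### A.7 Proof of Theorem 2

By Lemmas 7 and 8, only (3) remains. Keep the setting of Section A.6, and fix a small power of two $\eta\le\eta_0$. Constants below do not depend on $\eta$ unless indicated.

Put $r_t=\theta^t\eta$, and let $T$ be the last index with $r_T\ge\epsilon/\eta$. Then $T\to\infty$ and $T\le C\log n$. For $j\le k$, start from

$$\ell_{j,0}(y)=\phi_j(x)+\nabla\phi_j(x)\cdot(y-x).$$

We construct $\ell_{j,t}$ by repeated use of Lemma 9, one coordinate at a time. Let $E_{j,t}$ and $W_{j,t}$ be the norms of $\hat\phi_j-\ell_{j,t}$ at radius $r_t$. By (11) and Taylor's theorem, for large $n$ and uniformly in $x$,

$$E_{j,0}+W_{j,0}\le C\eta.$$

We claim that, for small $\eta$ and all large $n$,

$$\sum_{t\le T}\big(E_{j,t}^2+W_{j,t}\big)+\max_{t\le T}|\ell_{j,t}-\ell_{j,0}|\le C\sqrt\eta,\tag{23}$$

$$E_{j,t}\le C\big((3/4)^t+\delta\big)\qquad(t\le T).\tag{24}$$

Suppose these hold for the coordinates before $j$. By (23), their slopes have norms in $[c_0,1/c_0]$ at every scale. Lemma 9 therefore applies to coordinate $j$. Drop the index $j$, and write $\tau_t,\tau_t',R_t$ for the quantities of that lemma at radius $r_t$.

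By (4), the sum of $\operatorname{av}\zeta(X_i)^2$ over all these radii is at most

$$C\big((T+1)/N+\delta^2\big)\le C\delta^2\to0.$$

Also $\sum r_t\le C\eta$ and $\sum_{t\le T}\sqrt{\epsilon/r_t}\le C\sqrt\eta$. With the induction hypothesis, these bounds give

$$\sum_{t\le T}(\tau_t+\epsilon/r_t)^2+\sum_{t\le T}\tau_t'\le C\sqrt\eta,\qquad \tau_t\le C\big((3/4)^t+\delta\big).\tag{25}$$

Let $b=1+\max_{t\le T}|\ell_t|$ and $Z_t=E_t+4C_0W_t$. Since $\tau_t+\epsilon/r_t\le C\eta^{1/4}$ is small, Lemma 9 yields

$$Z_{t+1}\le\tfrac12Z_t+Cb\,\tau_t.\tag{26}$$

It follows that $\sum_tZ_t^2\le Cb^2\sqrt\eta$. By Cauchy–Schwarz and (25),

$$\sum_tR_t\le\sum_t(\tau_t+\epsilon/r_t)E_t+b\sum_t\tau_t'\le Cb\sqrt\eta.$$

The recursion $W_{t+1}\le W_t/4+C_0R_t$ then gives $\sum_tW_t\le Cb\sqrt\eta$. Hence

$$\max_{t\le T}|\ell_t-\ell_0|\le C_0\sum_t(W_t+R_t)\le Cb\sqrt\eta.$$

Since $|\ell_0|\le C$, a small choice of $\eta$ forces $b\le C$. This proves (23). Combining (26) with the second bound in (25) proves (24), and the induction is complete.

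Now take $p\in K$ and a net point $x$ within $\epsilon/10$ of $p$. The $\epsilon$-neighborhood of $p$ lies in $D_{2r_T}$, and $r_T\le\epsilon/(\theta\eta)$. By (24), uniformly in $p$,

$$\epsilon^{-2}\operatorname{Var}_p(\hat\phi_k-\ell_{k,T})\le C(r_T/\epsilon)^{m+2}E_{k,T}^2\le C_\eta\big((3/4)^T+\delta\big)^2\to0.$$

By (23) and Taylor's theorem,

$$\epsilon^{-2}\operatorname{Var}_p(\ell_{k,T}-\phi_k)\le C(\eta+\epsilon^2).$$

Letting $n\to\infty$ and then $\eta\to0$, we conclude that

$$\sup_{p\in K}\epsilon^{-2}\operatorname{Var}_p(\hat\phi_k-\phi_k)\to0.$$

By Cauchy–Schwarz, uniformly over $p\in K$ and $\|f\|_{C^3}\le1$,

$$\operatorname{Cov}_p(\hat\phi_k,f)=\operatorname{Cov}_p(\phi_k,f)+o(\epsilon^2),\qquad \operatorname{Var}_p(\hat\phi_k)=\operatorname{Var}_p(\phi_k)+o(\epsilon^2).$$

The expansion (8) was deterministic given Lemma 4, so it applies to $\phi_k$. Since $|\nabla\phi_k|$ is bounded below on $K$, taking the ratio proves (3). ∎
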